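\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\setlist[enumerate,1]{label={(\roman*)}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Qop}{\mathcal{Q}^{\mathrm{op}}}
\newcommand{\geo}{\mathrm{geo}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\meas}{\mathrm{meas}}
\newcommand{\hs}{\mathrm{hs}}
\newcommand{\dens}{\widehat{\omega}}
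\newcommand{\sym}[1]{\hat{\mathbf{#1}}}

\title{\textsc{A short proof of the regularized R\'enyi divergence formula for fermionic quasi-free states}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two translation-invariant and gauge-invariant quasi-free states of a fermionic chain with finitely many modes per site, whose symbols are bounded away from zero and the identity. Mar\'oti-Zareczky and Mosonyi proved that their regularized $(\alpha,z)$, log-Euclidean and geometric R\'enyi divergences are integrals over the torus of the corresponding finite-dimensional divergences. We give a short proof of this theorem, for all parameters and all such measurable symbols, which uses no earlier Szeg\H o theorem and no trace-norm estimate. The reason is that, seen from a typical site, a truncated symbol converges strongly to the full symbol, and products and continuous functions preserve bounded strong convergence. Under the same assumptions, we recover their formulas for the measured and hockey-stick divergences and for the direct and strong converse exponents by a reduction to the known i.i.d.\ theorems. We also give a short proof of their super-exponential error bound for symbols that are Lipschitz and satisfy a projection and orthogonality condition on an interval.
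\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a quantum system of size $n$ is in one of two known states, $\rho_n$ or $\sigma_n$, and a test $0\le T\le I$ is used to guess which. The two possible mistakes have probabilities $\Tr\rho_n(I-T)$ and $\Tr\sigma_nT$. In the i.i.d.\ case $\rho_n=\rho^{\otimes n}$, $\sigma_n=\sigma^{\otimes n}$, if the second is kept below $e^{-nr}$, then the best exponent of the first is
\begin{equation}\label{eq:H}
H_r(\rho\|\sigma):=\sup_{0<\alpha<1}\frac{\alpha-1}{\alpha}\left[r-D_{\alpha,1}(\rho\|\sigma)\right],
\end{equation}
and the best exponent of the success probability $\Tr\rho_nT$ is
\begin{equation}\label{eq:Hstar}
H_r^*(\rho\|\sigma):=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[r-D_{\alpha,\alpha}(\rho\|\sigma)\right];
\end{equation}
see \cite{ANSzV,Hayashi,Nagaoka} and \cite{MO}, respectively. Here $D_{\alpha,1}$ is the Petz-type and $D_{\alpha,\alpha}$ the sandwiched R\'enyi divergence. For correlated states, the same formulas hold with regularized divergences under suitable differentiability or factorization hypotheses \cite{HMO,MO2}. To use them, one has to compute the regularization.

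For translation-invariant and gauge-invariant quasi-free states with one fermionic mode per site, this was done in \cite{MHOF,MO2}. Mar\'oti-Zareczky and Mosonyi \cite{MZM} treated chains with $d$ modes per site. There the two states $\omega_Q,\omega_R$ are described by $d\times d$ matrix-valued functions $\sym q,\sym r$, which need not commute. Their main theorem says that if $cI\le\sym q,\sym r\le(1-c)I$ for some $c>0$, then
\begin{equation}\label{eq:main}
\Delta^{\reg}(\omega_Q\|\omega_R):=\lim_{n\to\infty}\frac1n\Delta(\dens_{Q_n}\|\dens_{R_n})
=\frac1{2\pi}\int_0^{2\pi}\Delta(\dens_{\sym q(x)}\|\dens_{\sym r(x)})\dd x
\end{equation}
whenever $\Delta$ is an $(\alpha,z)$, log-Euclidean or geometric R\'enyi divergence, or the Umegaki or Belavkin--Staszewski relative entropy \cite[Theorems 4.10--4.12]{MZM}. Here $\dens_A$ is the quasi-free density operator with symbol $A$, and $Q_n,R_n$ are the truncations of $Q,R$ to $n$ sites.

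The proof in \cite{MZM} goes through a chain of Szeg\H o-type theorems. It starts from a formula for products of scalar Toeplitz matrices \cite[Lemma 3.1]{MHOF}, which rests on a count for trigonometric monomials, Fej\'er approximation and Schatten norm estimates. This is extended to block matrices, then to products of functions of them, and then to functions of such products. The log-Euclidean and geometric cases need two further variants, whose analogous proofs are omitted there. The relative entropies are computed by differentiating in $\alpha$.

In this paper we replace the whole chain by one observation. A trace per site is the average of the traces of the diagonal blocks. Translate the site of each block to the origin. For a typical site both ends of the chain then move to infinity, so the truncated operators converge strongly to $Q$ and $R$. The same follows for every operator built from them by sums, products and continuous functions, however these are nested, and hence for its diagonal block at the origin. The complete proof of \eqref{eq:main} consists of Lemma \ref{lem:expr}, Theorem \ref{thm:szego} and the algebraic Lemma \ref{lem:finite}. Beyond the standard description of quasi-free states, it needs only the Weierstrass theorem, dominated convergence and the Lie--Trotter formula.

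The idea of looking at a matrix from a uniformly chosen site comes from the local convergence of graphs \cite{BS}. It is used there together with strong resolvent convergence to find limiting spectral measures; see \cite{BL} and \cite[Section 3]{BLS}. Szeg\H o theorems for whole algebras of matrix sequences are also well known, from the operator-algebraic approach \cite{Arveson,Bedos} and from the theory of generalized locally Toeplitz sequences \cite{BGS}, which has been applied to geometric means as well \cite{IKLS}. Thus Theorem \ref{thm:szego} gives the universal formulation mentioned as missing in \cite[Remark 3.5]{MZM}, but we do not claim that its statement is new. Our contribution is a direct proof of \eqref{eq:main} that needs none of these theories.

We then revisit the other principal results of \cite{MZM}, with arguments that are not needed for \eqref{eq:main}. Under the same bounds on the symbols, we show that the states are within a factor $e^{n\ep}$ of block i.i.d.\ states in the operator order. This is a weak form of the factorization property used in \cite{HMO,MO2}. It reduces the measured and hockey-stick divergences and both error exponents to the i.i.d.\ theorems, so that differentiability of the regularized divergences plays no role. Finally, under the hypotheses of \cite[Theorem 5.5]{MZM}, recalled in Theorem \ref{thm:super}, we obtain errors of size $e^{-bn\log n}$. We count particles as in \cite{BMMZ,MZM}, but in a different subspace, which removes the discrete Fourier transform and the Fej\'er kernel estimates.

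Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:szego} contains the limit theorem. Formula \eqref{eq:main} is Theorem \ref{thm:main}, and the remainder of Section \ref{sec:renyi} is the reduction to the i.i.d.\ case. Section \ref{sec:super} treats super-exponential discrimination.

\section{Preliminaries}\label{sec:prelim}

\subsection{General}

We write $[n]^*:=\{0,\dots,n-1\}$, and denote the operator, trace and Hilbert--Schmidt norms by $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Operator inequalities refer to the positive semi-definite order. A \emph{test} is an operator $T$ with $0\le T\le I$. A sequence $X_n$ converges \emph{strongly} to $X$ if $X_nv\to Xv$ for every vector $v$.

\subsection{Block Toeplitz operators}

On $\ell^2_d(\bZ):=\ell^2(\bZ)\otimes\bC^d$, let $\T$ be the shift by one site to the right, and let $P_\Lambda$ be the projection onto the sites in $\Lambda\subseteq\bZ$. The bounded operators commuting with $\T$ are called \emph{block Toeplitz}. The Fourier transform turns such an operator $A$ into multiplication by a bounded measurable function $\sym a:[0,2\pi)\to\bC^{d\times d}$, its \emph{symbol function}. The $(j,k)$ block of $A$ is $\mathbf a_{j-k}$, where
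\begin{equation}\label{eq:blocks}
\mathbf a_k:=\frac1{2\pi}\int_0^{2\pi}e^{-ikx}\,\sym a(x)\dd x .
\end{equation}
By $A_n$ we mean the compression of $A$ to the $nd$-dimensional range of $P_{[n]^*}$.

\subsection{Fermionic systems}

Let $\hil$ be finite-dimensional. An operator $X$ on $\hil$ induces the operator $\Gamma(X):=\bigoplus_kX^{\wedge k}$ on the Fock space $\Gamma(\hil):=\bigoplus_k\hil^{\wedge k}$. The map $\Gamma$ is continuous and multiplicative. For a unit vector $v$, let $N(v):=a(v)^*a(v)$, where $a(v)$ is the annihilation operator. This is the projection onto the vectors in which the mode $v$ is occupied.

If $X>0$ has an orthonormal eigenbasis $(v_j)$ with eigenvalues $(x_j)$, then the vectors $\bigwedge_{j\in S}v_j$ form an orthonormal eigenbasis of $\Gamma(X)$, with eigenvalues $\prod_{j\in S}x_j$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma(X)^s=\Gamma(X^s)\quad(s\in\bR),\qquad
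\Tr\Gamma(X)=\det(I+X),\qquad
\log\Gamma(X)=\sum_j(\log x_j)N(v_j).
\end{equation}

The gauge-invariant \emph{quasi-free state} with symbol $0\le A\le I$ has a density operator $\dens_A$ that satisfies
\begin{equation}\label{eq:wick}
\Tr\dens_AN(v_1)\cdots N(v_k)=\det\big[\langle v_i,Av_j\rangle\big]_{i,j=1}^k
\end{equation}
for orthonormal $v_1,\dots,v_k$. If $I-A$ is invertible, then
\begin{equation}\label{eq:density}
\dens_A=\det(I-A)\,\Gamma(W_A),\qquad W_A:=A(I-A)^{-1};
\end{equation}
see \cite[Lemma 3]{DFP}. Under the canonical identification $\Gamma(\hil_1\oplus\hil_2)=\Gamma(\hil_1)\otimes\Gamma(\hil_2)$ we have $\dens_{A\oplus B}=\dens_A\otimes\dens_B$.

A block Toeplitz operator $0\le Q\le I$ defines a translation-invariant quasi-free state $\omega_Q$ of the infinite chain. We only use its restrictions to $n$ consecutive sites, whose density operators are $\dens_{Q_n}$.

\section{A Szeg\H o-type theorem for block Toeplitz operators}\label{sec:szego}

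Fix $c\in(0,1/2)$. Call a pair $(A,B)$ of operators on a Hilbert space \emph{admissible} if $cI\le A,B\le(1-c)I$. In this section and the next, $(Q,R)$ is an admissible pair of block Toeplitz operators with symbol functions $\sym q,\sym r$. After a change on a null set, $(\sym q(x),\sym r(x))$ is admissible for every $x$.

An \emph{expression} $F(A,B)$ is a formula obtained from $A$, $B$ and $I$ in finitely many steps of three kinds: linear combinations, products, and substitutions $G\mapsto f(G)$. In a substitution, $f$ must be continuous on a compact interval $J$, and $G(A,B)$ must be self-adjoint with spectrum in $J$ for all admissible pairs.

\begin{lemma}\label{lem:expr}
Every expression $F$ has the following properties.
\begin{enumerate}
\item $\|F(A,B)\|$ is bounded uniformly over all admissible pairs.
\item $F$ commutes with unitary conjugations and with direct sums of pairs.
\item $F(Q,R)$ is block Toeplitz, with symbol function $x\mapsto F(\sym q(x),\sym r(x))$.
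\item If admissible pairs $(A^{(n)},B^{(n)})$ converge strongly to $(A,B)$, then $F(A^{(n)},B^{(n)})$ converges strongly to $F(A,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The four properties hold for $A$, $B$ and $I$, and they pass to linear combinations and products. For products in (iv), use (i) and $X_nY_n-XY=X_n(Y_n-Y)+(X_n-X)Y$. They also pass to norm limits that are uniform over all admissible pairs. By the Weierstrass theorem, $f(G)$ is such a limit of polynomials in $G$.
\end{proof}

\begin{theorem}\label{thm:szego}
For every admissible block Toeplitz pair $(Q,R)$ and every expression $F$,
\[
\lim_{n\to\infty}\frac1n\Tr F(Q_n,R_n)=\frac1{2\pi}\int_0^{2\pi}\Tr F(\sym q(x),\sym r(x))\dd x .
\]
\end{theorem}

\begin{proof}
For $\Lambda\subseteq\bZ$, let $Q^\Lambda:=P_\Lambda QP_\Lambda+\frac12(I-P_\Lambda)$, and define $R^\Lambda$ in the same way. This pair is admissible, so by (i) the numbers
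\[
\varphi(\Lambda):=\Tr P_{\{0\}}F(Q^\Lambda,R^\Lambda)
\]
are bounded. Since $Q^{[n]^*}=Q_n\oplus\frac12I$ and $\T^{-j}Q^\Lambda\T^j=Q^{\Lambda-j}$, and likewise for $R$, (ii) shows that the $j$-th diagonal block of $F(Q_n,R_n)$ has trace $\varphi([n]^*-j)$. Thus
\[
\frac1n\Tr F(Q_n,R_n)=\frac1n\sum_{j=0}^{n-1}\varphi([n]^*-j)=\int_0^1\varphi\big([n]^*-\lfloor tn\rfloor\big)\dd t .
\]
For $0<t<1$, the endpoints of the interval $\Lambda=[n]^*-\lfloor tn\rfloor$ tend to $-\infty$ and $+\infty$. Hence $P_\Lambda\to I$, $Q^\Lambda\to Q$ and $R^\Lambda\to R$ strongly, and the integrand tends to $\varphi(\bZ)$ by (iv). By dominated convergence, so does the integral. Finally, $\varphi(\bZ)=\Tr P_{\{0\}}F(Q,R)$ is the asserted value, by (iii) and \eqref{eq:blocks}.
\end{proof}

\section{R\'enyi divergences and error exponents for quasi-free states}\label{sec:renyi}

\subsection{Finite dimension}

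We use the conventions of \cite{MZM}. For positive definite $X,Y$, $\alpha\in\bR$ and $0<z<\infty$, set
\begin{align*}
\Qop_{\alpha,z}(X\|Y)&:=\big(X^{\frac{\alpha}{2z}}Y^{\frac{1-\alpha}{z}}X^{\frac{\alpha}{2z}}\big)^z,\\
\Qop_{\alpha,\infty}(X\|Y)&:=e^{\alpha\log X+(1-\alpha)\log Y}=\lim_{z\to\infty}\Qop_{\alpha,z}(X\|Y),\\
\Qop_{\alpha,\geo}(X\|Y)&:=Y^{1/2}\big(Y^{-1/2}XY^{-1/2}\big)^\alpha Y^{1/2},
\end{align*}
where the limit is the Lie--Trotter formula. For invertible density operators $\rho,\sigma$ and $\gamma\in(0,\infty]\cup\{\geo\}$, let
\begin{gather*}
\psi_{\alpha,\gamma}(\rho\|\sigma):=\log\Tr\Qop_{\alpha,\gamma}(\rho\|\sigma),\\
D(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma),\qquad
D_\geo(\rho\|\sigma):=\Tr\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2}).
\end{gather*}
The last two are the Umegaki and the Belavkin--Staszewski relative entropies. With $\overline\alpha:=\max\{\alpha,1-\alpha\}$, the R\'enyi divergences in their two normalizations are
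\[
D_{\alpha,\gamma}:=\frac{\psi_{\alpha,\gamma}}{\alpha-1}\quad(0<\alpha\ne1),\qquad
\cD_{\alpha,\gamma}:=\frac{\psi_{\alpha,\gamma}}{\overline\alpha-1}\quad(\alpha\ne0,1).
\]
At $\alpha=1$ both are defined as $D_\geo$ if $\gamma=\geo$, and as $D$ otherwise. Also, $\cD_{0,\gamma}(\rho\|\sigma):=\cD_{1,\gamma}(\sigma\|\rho)$.

The following formulas appear in \cite{MZM}, and special cases in \cite{DFP,MHOF}. All of them can be read off from \eqref{eq:Gamma}.

\begin{lemma}\label{lem:finite}
Let $(A,B)$ be a finite-dimensional admissible pair, and write $L_A:=\log(I-A)$. For all $\alpha\in\bR$ and $\gamma\in(0,\infty]\cup\{\geo\}$,
\begin{align*}
\psi_{\alpha,\gamma}(\dens_A\|\dens_B)&=\Tr\big[\alpha L_A+(1-\alpha)L_B+\log\big(I+\Qop_{\alpha,\gamma}(W_A\|W_B)\big)\big],\\
D(\dens_A\|\dens_B)&=\Tr\big[L_A-L_B+A(\log W_A-\log W_B)\big],\\
D_\geo(\dens_A\|\dens_B)&=\Tr\big[L_A-L_B+A\log\big(W_A^{1/2}W_B^{-1}W_A^{1/2}\big)\big].
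\end{align*}
Each of the three square brackets is an expression.
\end{lemma}

\begin{proof}
As $\Gamma$ commutes with products, real powers and limits, \eqref{eq:density} gives, for every $\gamma$,
\[
\Qop_{\alpha,\gamma}(\dens_A\|\dens_B)=\det(I-A)^\alpha\det(I-B)^{1-\alpha}\,\Gamma\big(\Qop_{\alpha,\gamma}(W_A\|W_B)\big).
\]
Taking $\log\Tr$ gives the first formula. By \eqref{eq:Gamma} and \eqref{eq:wick}, $\Tr\dens_A\log\Gamma(X)=\Tr A\log X$ for $X>0$. The choices $X=W_A$, $W_B$ and $W_A^{1/2}W_B^{-1}W_A^{1/2}$, together with \eqref{eq:density}, give the other two.

Over all admissible pairs, $I-A$, $I-B$, $W_A$ and $W_B$ lie between fixed positive multiples of $I$. This property is preserved by real powers, by $(X,Y)\mapsto XYX$, by $(X,Y)\mapsto e^{\alpha\log X+(1-\alpha)\log Y}$ and by $X\mapsto I+X$. So every function in the brackets is evaluated on a fixed compact interval on which it is continuous.
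\end{proof}

\subsection{Regularized R\'enyi divergences of translation-invariant states}

\subsubsection{$(\alpha,z)$, log-Euclidean and geometric}

\begin{theorem}\label{thm:main}
Let $Q,R$ be block Toeplitz operators on $\ell^2_d(\bZ)$ with $cI\le Q,R\le(1-c)I$ for some $c\in(0,1/2)$. Let $\alpha\in\bR$ and $\gamma\in(0,\infty]\cup\{\geo\}$, and let $\Delta$ be any of $\psi_{\alpha,\gamma}$, $\cD_{\alpha,\gamma}$, $D$, $D_\geo$ or, if $\alpha>0$, $D_{\alpha,\gamma}$. Then
\[
\lim_{n\to\infty}\frac1n\Delta(\dens_{Q_n}\|\dens_{R_n})
=\frac1{2\pi}\int_0^{2\pi}\Delta(\dens_{\sym q(x)}\|\dens_{\sym r(x)})\dd x,
\]
and the integrand is given explicitly by Lemma \ref{lem:finite}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:finite}, there is an expression $F$ such that $\Delta(\dens_A\|\dens_B)=\Tr F(A,B)$ for all finite-dimensional admissible pairs. Apply Theorem \ref{thm:szego}.
\end{proof}

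\begin{rem}
For $d=1$ the two states in the integrand commute, so the limit does not depend on $\gamma$. This is the asymptotic classicality of the single-mode case noted in \cite{MZM}.
\end{rem}

\subsubsection{Comparison with i.i.d.\ states}

From now on, $\rho_n:=\dens_{Q_n}$ and $\sigma_n:=\dens_{R_n}$. The remaining quantities are defined through outcome probabilities of measurements, so they can be controlled by operator inequalities between states.

\begin{lemma}\label{lem:order}
For a finite-dimensional admissible pair, $\dens_A\le\exp\big(2c^{-3}\|A-B\|_1\big)\,\dens_B$.
\end{lemma}

\begin{proof}
We have $\dens_B^{-1/2}\dens_A\dens_B^{-1/2}=(\det Y)\,\Gamma(X)$, where
\[
Y:=(I-B)^{-1/2}(I-A)(I-B)^{-1/2},\qquad X:=W_B^{-1/2}W_AW_B^{-1/2}.
\]
Since $x\le e^{|x-1|}$, the eigenvalues of this operator are at most $\exp(\|Y-I\|_1+\|X-I\|_1)$. Here $\|Y-I\|_1\le c^{-1}\|A-B\|_1$. Moreover, $\|W_B^{-1}\|\le c^{-1}$ and $W_A-W_B=(I-A)^{-1}(A-B)(I-B)^{-1}$, so $\|X-I\|_1\le c^{-3}\|A-B\|_1$.
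\end{proof}

\begin{lemma}\label{lem:iid}
Let $(Q,R)$ be an admissible block Toeplitz pair and $\ep>0$. For every large enough $m$, and then for every large enough $n$,
\[
e^{-n\ep}\rho_m^{\otimes k}\otimes\tau\le\rho_n\le e^{n\ep}\rho_m^{\otimes k}\otimes\tau,\qquad
e^{-n\ep}\sigma_m^{\otimes k}\otimes\tau\le\sigma_n\le e^{n\ep}\sigma_m^{\otimes k}\otimes\tau,
\]
where $k:=\lfloor n/m\rfloor$ and $\tau$ is the maximally mixed state of the last $n-km$ sites.
\end{lemma}

\begin{proof}
The state $\rho_m^{\otimes k}\otimes\tau$ has symbol $Q_m^{\oplus k}\oplus\frac12I$. By Theorem \ref{thm:szego}, $s_n:=\frac1n\Tr Q_n^2$ converges to some $s$. Since $Q_m^{\oplus k}$ is the block-diagonal part of $Q_{km}$, we have $\|Q_{km}-Q_m^{\oplus k}\|_2^2=km(s_{km}-s_m)$. Also, $Q_n-(Q_{km}\oplus\frac12I)$ has rank at most $2md$ and norm at most $1$. By the Cauchy--Schwarz inequality,
\[
\frac1n\big\|Q_n-(Q_m^{\oplus k}\oplus\tfrac12I)\big\|_1\le\sqrt{d(s_{km}-s_m)}+\frac{2md}{n}
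\ \xrightarrow[n\to\infty]{}\ \sqrt{d(s-s_m)} .
\]
The limit is less than $c^3\ep/2$ for large $m$. Apply Lemma \ref{lem:order} in both directions, and repeat the argument for $R$.
\end{proof}

The common factor $\tau$ will have no effect below. Appending or discarding it can be made part of a measurement, so it does not change the attainable pairs of outcome distributions.

We will also use some standard facts about invertible states \cite{Tomamichel}. The functions $\alpha\mapsto D_{\alpha,1}(\rho\|\sigma)$ on $(0,1]$ and $\alpha\mapsto D_{\alpha,\alpha}(\rho\|\sigma)$ on $[1/2,\infty)$ are continuous and non-decreasing, and they take values in $[0,\log\|\sigma^{-1}\|]$.

\subsubsection{Measured and hockey-stick R\'enyi divergences}

For $\alpha\ge1/2$, the \emph{measured} divergence $\cD_{\alpha,\meas}(\rho\|\sigma)$ is the supremum of the classical R\'enyi $\alpha$-divergence of the outcome distributions, over all measurements with finitely many outcomes. The \emph{hockey-stick} divergence \cite{Frenkel,HircheT} is $\cD_{1,\hs}:=D$ and, for $\alpha\ne1$, $\cD_{\alpha,\hs}:=\frac1{\alpha-1}\log\cQ_{\alpha,\hs}$, where
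\begin{equation}\label{eq:hs}
\cQ_{\alpha,\hs}(\rho\|\sigma):=\alpha|\alpha-1|\int_0^\infty g(t)\,t^{\alpha-2}\dd t,\qquad
g(t):=\begin{cases}\min_T\Tr[\rho(I-T)+t\sigma T],&\alpha<1,\\ \max_T\Tr(\rho-t\sigma)T,&\alpha>1,\end{cases}
\end{equation}
and $T$ runs over tests. For states this is the definition used in \cite{MZM}, as one sees from $\max_T\Tr(\rho-t\sigma)T=\Tr(\rho-t\sigma)_+=1-t+\Tr(\rho-t\sigma)_-$. Both families extend to $\alpha<1/2$ by the symmetry $\cD_{\alpha,\bullet}(\rho\|\sigma)=\cD_{1-\alpha,\bullet}(\sigma\|\rho)$, which $\cD_{\alpha,z}$ also has.

The i.i.d.\ case is known. Let $\rho,\sigma$ be invertible states and $1/2\le\alpha\ne1$. Then
\begin{equation}\label{eq:iid-div}
\lim_{k\to\infty}\frac1k\cD_{\alpha,\bullet}(\rho^{\otimes k}\|\sigma^{\otimes k})=D_{\alpha,z}(\rho\|\sigma),
\end{equation}
with $z=\alpha$ for $\bullet=\meas$ \cite{HayashiT,MO}, and with $z=\max\{1,\alpha\}$ for $\bullet=\hs$ \cite[Eq.~(1.8)]{HircheT}.

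\begin{theorem}\label{thm:meas}
For $Q,R$ as in Theorem \ref{thm:main} and every $\alpha\in\bR$, the following regularizations exist, and
\[
\cD^\reg_{\alpha,\meas}(\omega_Q\|\omega_R)=\cD^\reg_{\alpha,\overline\alpha}(\omega_Q\|\omega_R),\qquad
\cD^\reg_{\alpha,\hs}(\omega_Q\|\omega_R)=
\begin{cases}\cD^\reg_{\alpha,1}(\omega_Q\|\omega_R),&\alpha\in(0,1),\\ \cD^\reg_{\alpha,\overline\alpha}(\omega_Q\|\omega_R),&\alpha\notin(0,1).\end{cases}
\]
\end{theorem}

\begin{proof}
By symmetry we may take $\alpha\ge1/2$. First let $\alpha\ne1$. As functions of positive definite $\rho$ and $\sigma$, both \eqref{eq:hs} and the sum $\sum_i(\Tr\rho M_i)^\alpha(\Tr\sigma M_i)^{1-\alpha}$ for a fixed measurement $(M_i)$ are monotone in each argument. They are multiplied by $a^\alpha b^{1-\alpha}$ when $(\rho,\sigma)$ is replaced by $(a\rho,b\sigma)$. Hence, in the setting of Lemma \ref{lem:iid},
\[
\big|\cD_{\alpha,\bullet}(\rho_n\|\sigma_n)-\cD_{\alpha,\bullet}(\rho_m^{\otimes k}\|\sigma_m^{\otimes k})\big|\le Cn\ep,\qquad C:=1+\frac{\alpha}{|\alpha-1|}.
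\]
By \eqref{eq:iid-div}, all limit points of $\frac1n\cD_{\alpha,\bullet}(\rho_n\|\sigma_n)$ are within $C\ep$ of $\frac1mD_{\alpha,z}(\rho_m\|\sigma_m)$. Let $m\to\infty$, using Theorem \ref{thm:main}, and then let $\ep\to0$.

For $\alpha=1$, the hockey-stick case is part of Theorem \ref{thm:main}. The classical R\'enyi divergences are non-decreasing in $\alpha$, so the limit points of $\frac1n\cD_{1,\meas}(\rho_n\|\sigma_n)$ lie between the values of $D^\reg_{\beta,\beta}$ at $\beta=1\pm\delta$, for $0<\delta<1/2$. Both values tend to $D^\reg$ as $\delta\to0$, by dominated convergence in \eqref{eq:main}.
\end{proof}

\subsection{Error exponents}

For $r>0$, consider the test sequences with $\liminf_n-\frac1n\log\Tr\sigma_nT_n>r$. Over these, put
\[
\mathrm d_r:=\sup\lim_{n\to\infty}-\frac1n\log\Tr\rho_n(I-T_n),\qquad
\mathrm{sc}_r:=\inf\lim_{n\to\infty}-\frac1n\log\Tr\rho_nT_n,
\]
using only sequences for which the limit exists. The underlined and overlined versions use $\liminf$ and $\limsup$ instead, without this restriction. Define $H_r(\omega_Q\|\omega_R)$ and $H_r^*(\omega_Q\|\omega_R)$ by putting the regularized divergences of Theorem \ref{thm:main} into \eqref{eq:H} and \eqref{eq:Hstar}.

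For invertible states and $s>0$, let
\[
p_s(\rho\|\sigma):=\min\{\Tr\rho(I-T):\ 0\le T\le I,\ \Tr\sigma T\le e^{-s}\},
\]
and set $\eta_s:=-\log p_s$ and $\eta_s^*:=-\log(1-p_s)$. The quantum Hoeffding bound \cite{ANSzV,Hayashi,Nagaoka} and the strong converse theorem \cite{MO} state that
\begin{equation}\label{eq:iid-exp}
\lim_{k\to\infty}\frac1k\eta_{kr}(\rho^{\otimes k}\|\sigma^{\otimes k})=H_r(\rho\|\sigma),\qquad
\lim_{k\to\infty}\frac1k\eta^*_{kr}(\rho^{\otimes k}\|\sigma^{\otimes k})=H^*_r(\rho\|\sigma),\qquad r>0.
\end{equation}

\begin{theorem}\label{thm:exp}
For $Q,R$ as in Theorem \ref{thm:main} and every $r>0$,
\[
\mathrm d_r=\underline{\mathrm d}_r=\overline{\mathrm d}_r=H_r(\omega_Q\|\omega_R),\qquad
\mathrm{sc}_r=\underline{\mathrm{sc}}_r=\overline{\mathrm{sc}}_r=H^*_r(\omega_Q\|\omega_R).
\]
\end{theorem}

\begin{proof}
We treat both cases together, writing $\#$ for a star or for no star. Put $h_m(r):=\frac1mH^\#_{mr}(\rho_m\|\sigma_m)$ and $h(r):=H^\#_r(\omega_Q\|\omega_R)$.

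We first check that $h_m(r)\to h(r)$. In the variable $u=(\alpha-1)/\alpha$ we have $h_m(r)=\sup_uu(r-f_m(u))$, where $f_m$ is the relevant divergence divided by $m$. Since $\rho_m,\sigma_m\ge e^{-mK}I$ with $K:=d\log(1/c)$, the function $f_m$ is non-decreasing with values in $[0,K]$. We may therefore include $u=0$ in the supremum, with value $0$. For $u<0$ we also have
\[
-uf_m(u)=-\frac1{m\alpha}\log\Tr\rho_m^\alpha\sigma_m^{1-\alpha}\le K.
\]
So $u$ can be restricted to $[-K/r,0]$ in the direct case, and it ranges over $[0,1)$ in the strong converse case. By the monotonicity of $f_m$, rounding $u$ towards $0$ to a multiple of $\delta$ lowers $u(r-f_m(u))$ by at most $\delta(r+K)$. All this holds for the pointwise limit of the $f_m$ as well. Up to that error, then, the suprema are maxima over one finite set, and Theorem \ref{thm:main} gives $h_m(r)\to h(r)$. The function $h$ is finite and convex on $(0,\infty)$, hence continuous.

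Next take $0<\ep<r/2$ and $m,n,k$ as in Lemma \ref{lem:iid}, and let $\sigma':=\sigma_m^{\otimes k}\otimes\tau$. Since $km/n\to1$, for large $n$ every test satisfies
\[
\Tr\sigma'T\le e^{-km(r+2\ep)}\ \Longrightarrow\ \Tr\sigma_nT\le e^{-nr}\ \Longrightarrow\ \Tr\sigma'T\le e^{-km(r-2\ep)}.
\]
Replacing $\rho_n$ by $\rho_m^{\otimes k}\otimes\tau$ changes each of $\Tr\rho_nT$ and $\Tr\rho_n(I-T)$ by a factor of at most $e^{n\ep}$. By \eqref{eq:iid-exp}, all limit points of $\frac1n\eta^\#_{nr}(\rho_n\|\sigma_n)$ are thus within $\ep$ of the interval with endpoints $h_m(r\pm2\ep)$. Letting $m\to\infty$ and then $\ep\to0$ gives
\[
\lim_{n\to\infty}\frac1n\eta^\#_{nr}(\rho_n\|\sigma_n)=h(r).
\]

Every test sequence allowed in the definition of the exponents eventually has $\Tr\sigma_nT_n\le e^{-nr}$. Hence $\overline{\mathrm d}_r\le H_r$ and $\underline{\mathrm{sc}}_r\ge H_r^*$. For $r'>r$, the minimizers of $p_{nr'}(\rho_n\|\sigma_n)$ form an allowed sequence, so $\mathrm d_r\ge H_{r'}$ and $\mathrm{sc}_r\le H^*_{r'}$. Let $r'\searrow r$, and use the trivial inequalities $\mathrm d_r\le\underline{\mathrm d}_r\le\overline{\mathrm d}_r$ and $\underline{\mathrm{sc}}_r\le\overline{\mathrm{sc}}_r\le\mathrm{sc}_r$.
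\end{proof}

\section{Super-exponential state discrimination}\label{sec:super}

Here the symbols are no longer bounded away from $0$ and $I$. We count particles in a spectral subspace of a truncated projection $E_n$. Its dimension is found by the classical device of comparing $\Tr E_n$ with $\Tr E_n^2$, which was used for quasi-free states in \cite{FHM}.

\begin{theorem}\label{thm:super}
Let $0\le Q,R\le I$ be block Toeplitz operators whose symbol functions are Lipschitz on an interval $[\mu,\nu]\subset[0,2\pi)$ with $\mu<\nu$. Assume that one of the following holds on the whole interval:
\begin{enumerate}
\item $\sym r(x)$ is a non-zero projection and $\sym q(x)\sym r(x)=0$;
\item $I-\sym q(x)$ is a non-zero projection and $(I-\sym q(x))(I-\sym r(x))=0$.
\end{enumerate}
Then there are $b>0$ and projections $T_n$ such that, for all large $n$,
\[
\Tr\dens_{Q_n}(I-T_n)\le e^{-bn\log n},\qquad \Tr\dens_{R_n}T_n\le e^{-bn\log n}.
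\]
\end{theorem}

\begin{proof}
On $[\mu,\nu]$, let $\sym e:=\sym r$ in case (i) and $\sym e:=I-\sym q$ in case (ii). Put $\sym e:=0$ elsewhere. The corresponding block Toeplitz operator $E$ is a projection, and in both cases
\begin{equation}\label{eq:dom}
Q\le I-E,\qquad I-R\le I-E.
\end{equation}
Integration by parts on $[\mu,\nu]$ gives $\|\mathbf e_k\|_2=O(1/|k|)$. Since $\sym e=\sym e^2$, Parseval's identity gives $\Tr E_n=\kappa n$ with $\kappa:=\sum_k\|\mathbf e_k\|_2^2>0$. Consequently,
\[
\Tr(E_n-E_n^2)=\sum_{k\in\bZ}\min\{|k|,n\}\,\|\mathbf e_k\|_2^2=O(\log n).
\]
Let $v_1,\dots,v_l$ be an orthonormal basis of the spectral subspace of $E_n$ for the eigenvalues above $1-n^{-1/2}$. Every other eigenvalue satisfies $\lambda\le\sqrt n\,\lambda(1-\lambda)$. Hence $\kappa n\le l+O(\sqrt n\log n)$, and $l\ge\kappa n/2$ for large $n$.

By \eqref{eq:dom}, the compressions of $Q_n$ and $I-R_n$ to this subspace have norm at most $n^{-1/2}$. By \eqref{eq:wick} and inclusion--exclusion, for $S\subseteq\{1,\dots,l\}$ the probabilities
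\[
\Tr\dens_{Q_n}\prod_{j\in S}N(v_j)\qquad\text{and}\qquad\Tr\dens_{R_n}\prod_{j\in S}\big(I-N(v_j)\big)
\]
are principal minors of these two compressions, so they are at most $n^{-|S|/2}$.

Let $T_n$ be the spectral projection of $\sum_jN(v_j)$ for $[0,l/2]$. An error requires at least $l/2$ of the modes to be occupied under $\dens_{Q_n}$, or to be empty under $\dens_{R_n}$. The projections $N(v_j)$ commute, so the union bound applies. For large $n$, each error probability is therefore at most
\[
2^l\,n^{-l/4}\le n^{-l/8}\le e^{-(\kappa/16)n\log n}.\qedhere
\]
\end{proof}

\end{document}
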